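\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\tol}{\mathrm{tol}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Two Choices of Tolerances for Incremental POD with Error Bounds Independent of the Number of Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fareed and Singler bounded the operator norm error of an incremental SVD algorithm for proper orthogonal decomposition (POD) by the sum of its truncation errors. Their bound grows linearly with the number $s$ of snapshots. It has since been reduced to order $\sqrt{s}$ times the tolerance, and that order is attained. We remove the dependence on $s$ in two ways, both in exact arithmetic and both with control of the rank. First, we draw the residual tolerance at random below a level $\tau$ and postpone the singular value truncation. With probability at least $1-\delta$, the error is then at most $\tau\sqrt{2\ln(16(r+1)^2/\delta)}$ at every step, where $r$ is the current rank. For fixed data, $r$ has a tail bound involving only $\tau$ and the singular values. Second, we keep both truncations and fix the tolerances. Let $\theta$ be the ratio of the singular value tolerance to the residual tolerance. If $\theta<1$ and the time steps are uniform, then the root mean square error decays in the rank at any algebraic rate satisfied by the Kolmogorov widths of the snapshots, with a constant independent of the time step. The constant has the sharp order $(1-\theta)^{-1/2}$. For $\theta\geq1$, which includes the previously recommended choice of equal tolerances, no such bound holds.
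\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) extracts a low dimensional basis from a collection of snapshots, and it is widely used to compress and reduce simulations of partial differential equations (PDEs). The basis comes from a singular value decomposition (SVD) of the snapshot matrix $U$ in a weighted inner product. When $U$ is too large to store, the SVD can be updated one column at a time \cite{Brand02,FSZS18}. Two truncations keep the rank small. The component of a new column outside the current basis is ignored if its norm $p$ is below a tolerance $\tol$, and singular values not exceeding a tolerance $\tol_\sv$ are discarded.

Fareed and Singler \cite{FS} proved that this algorithm returns the exact SVD of a matrix $\tilde U$ whose distance to $U$ is at most the sum of the individual truncation errors. In particular, if the two truncations occur $T_p$ and $T_\sv$ times, then
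\begin{equation}\label{eq:FS}
 \|U-\tilde U\|\leq T_p\,\tol+T_\sv\,\tol_\sv .
\end{equation}
Li, Singler, and He \cite{LSH} showed that the same sum bounds the Hilbert--Schmidt error. For a batched form of the algorithm applied to $s$ snapshots, Zhang \cite{Zhang} reduced the truncation error bound to order $\sqrt s\,\tol$ and showed that this order is attained. For the singular value truncation alone, it is known that the errors add in squares \cite{CGV03,HLR18,Staykov}.

The factor $\sqrt s$ can be offset by dividing the tolerances by $\sqrt s$, but this may increase the rank. The available estimate for the singular value truncation \cite{HLR18} bounds the rank by that of a POD computed with the reduced tolerance, and it deteriorates as the time step is refined. An improvement of the $\sqrt s$ bound should therefore control the error and the rank together.

In this paper, we prove two such results in exact arithmetic.
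\begin{itemize}
\item \emph{A random tolerance.} At step $k$ we use $\tol=\tau\sqrt{\xi_k}$, with $\xi_k$ uniform on $(0,1)$. Theorem~\ref{thm:random} gives a computable error bound that holds at all steps with probability at least $1-\delta$. If the singular value truncation is postponed, the bound has order $\tau\sqrt{\ln((r+2)/\delta)}$, where $r$ is the current rank, and Proposition~\ref{prop:rank} bounds $r$ for fixed data in terms of $\tau$ and the singular values of $U$. If these decay like $i^{-\alpha}$ with $\alpha>1/2$, we obtain the optimal operator norm rate up to the square root of a logarithm. No pair of fixed tolerances achieves any rate on this class of data.
\item \emph{Fixed tolerances.} We keep both truncations and take $\tol_\sv=\theta\,\tol$ with $\theta<1$. Theorem~\ref{thm:fixed} bounds the error in terms of the output rank. For uniform time steps, it shows that the root mean square error inherits any algebraic decay rate of the Kolmogorov widths of the snapshots, uniformly in the time step. Theorem~\ref{thm:sharp} shows that the dependence on $\theta$ is sharp and that the result is false for every $\theta\geq1$.
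\end{itemize}

Several ideas come from other settings. Selecting a point with probability proportional to its current cost goes back to Meyerson \cite{Meyerson}. Bhaskara et al.\ \cite{BLVZ} used essentially our sampling rule for online low rank approximation in the Frobenius norm; see also \cite{CMP16}. The comparison of such sampling with volumes is due to Deshpande and Vempala \cite{DV06}, and the trace exponential method we use is from \cite{AW02,Tropp11}. To our knowledge, the operator norm bound for this rule is new. Determinant arguments are standard for greedy algorithms \cite{Binev11,DPW13,LiSiegel}, including POD-Greedy \cite{Haasdonk13}. In those algorithms a basis vector is never removed, and the new step here is to handle removals.

There are also different streaming algorithms with spectral guarantees, such as Frequent Directions \cite{GLPW16} and the online method of Karnin and Liberty \cite{KL15}. Frequent Directions shrinks all singular values, and it approximates $UU^*$ deterministically with bounds that involve neither $s$ nor a logarithm. We do not improve on it as a covariance sketch. Our results concern the incremental SVD itself, with only its tolerances changed.

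We recall the algorithm in Section~\ref{sec:background} and analyze it in Section~\ref{sec:analysis}. Section~\ref{sec:examples} contains examples showing that the results are sharp, and Section~\ref{sec:conclusion} gives conclusions.

\section{Background and Algorithm}\label{sec:background}

Let $M\in\R^{m\times m}$ be symmetric positive definite, and let $\R^m_M$ denote $\R^m$ with the inner product $(x,y)_M=y^TMx$. We view a matrix $A\in\R^{m\times s}$ as a map from Euclidean $\R^s$ to $\R^m_M$. Its adjoint is $A^*=A^TM$, its operator norm is $\|A\|$, and its singular values are $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$. The Hilbert--Schmidt norm is given by $\|A\|_\HS^2=\tr(A^*A)$, and $\|A\|\leq\|A\|_\HS$. A \emph{core SVD} is a factorization $A=V\Sigma W^T$ with $V^*V=I$, $W^TW=I$, and $\Sigma$ diagonal with positive nonincreasing entries. For self-adjoint operators on $\R^m_M$, we write $S\preceq C$ if $C-S$ is nonnegative.

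The data matrix is $U=[\,c_1\ \cdots\ c_s\,]$, and $U_J$ is the submatrix formed by the columns with indices in $J$. Besides the singular values, we use two other measures of how well the data can be compressed.

\begin{definition}
The \emph{Kolmogorov widths} and \emph{normalized maximal volumes} of the columns of $U$ are
\[
 d_n(U)=\min_{\dim X\leq n}\ \max_k\ \operatorname{dist}_M(c_k,X),
 \qquad
 \mu_n(U)=\max_{|J|=n}\ \det(U_J^*U_J)^{1/(2n)},
\]
where $X$ ranges over the subspaces of $\R^m_M$.
\end{definition}

Neither quantity changes when columns are repeated. We also recall that the Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
 \sum_{|J|=n}\det(U_J^*U_J)=\sum_{i_1<\cdots<i_n}\sigma_{i_1}(U)^2\cdots\sigma_{i_n}(U)^2 .
\end{equation}

Algorithm~\ref{alg} is the update of \cite{FS} in exact arithmetic, together with four scalars that record the truncations.

\begin{algorithm}
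\caption{One step of the incremental SVD}\label{alg}
\begin{algorithmic}[1]
\REQUIRE core SVD $V,\Sigma,W$; column $c$; $\tol>0$, $\tol_\sv\geq0$; scalars $a_p,a_\sv,T_a,T_\sv$
\STATE $h=c-VV^*c$, \quad $p=\|h\|_M$
\IF{$p<\tol$}
\STATE compute a standard core SVD $[\,\Sigma\ \ V^*c\,]=V_Q\Sigma_QW_Q^T$
\STATE $V=VV_Q$, \quad $a_p=a_p+p^2$
\ELSE
\STATE compute a standard core SVD $\begin{bmatrix}\Sigma&V^*c\\0&p\end{bmatrix}=V_Q\Sigma_QW_Q^T$
\STATE $j=h/p$, \quad $V=[\,V\ \ j\,]V_Q$, \quad $T_a=T_a+1$
\ENDIF
\STATE $\Sigma=\Sigma_Q$, \quad $W=\begin{bmatrix}W&0\\0&1\end{bmatrix}W_Q$
\FOR{each diagonal entry $\hat\sigma\leq\tol_\sv$ of $\Sigma$}
\STATE discard $\hat\sigma$ and its singular vectors; \quad $a_\sv=a_\sv+\hat\sigma^2$, \quad $T_\sv=T_\sv+1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use the following conventions.
\begin{itemize}
\item We start from the empty SVD, with all four scalars equal to zero. This gives the same output as the initialization in \cite{FS} when $\|c_1\|_M\geq\tol$ and $\|c_1\|_M>\tol_\sv$.
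\item The current approximation is $\tilde U=V\Sigma W^T$, and $r$ is its rank. We write $h_k,p_k,j_k$ for the values at step $k$.
\item A column is \emph{rejected} if $p<\tol$ and \emph{accepted} otherwise. Lines 1--9 produce a core SVD of $[\,\tilde U\ \ c-h\,]$ in the first case and of $[\,\tilde U\ \ c\,]$ in the second \cite[Section 3.1]{FS}.
\item With $T_p$ the number of rejected columns, we have $T_p+T_a=s$ and $T_a=r+T_\sv$.
\item The choice $\tol_\sv=0$ switches off the singular value truncation.
\end{itemize}

\section{Error Analysis}\label{sec:analysis}

We first establish two facts that hold for any tolerances, even if they change from step to step. We then treat a random tolerance in Section~\ref{sec:random} and fixed tolerances in Section~\ref{sec:fixed}.

\subsection{Individual Truncation Errors}

Let $(\hat\sigma_i,v_i,w_i)$, $i=1,\ldots,T_\sv$, be the discarded singular triples, with each $w_i$ padded by zeros to length $s$. The first lemma separates the two kinds of error. The orthogonality used in its proof is known \cite{CGV03}.

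\begin{lemma}\label{lem:split}
We have $U-\tilde U=E_p+E_\sv$, where the $k$th column of $E_p$ is $h_k$ if $c_k$ is rejected and zero otherwise, and $E_\sv=\sum_i\hat\sigma_iv_iw_i^T$. Moreover,
\[
 \|E_p\|_\HS^2=a_p,\qquad \|E_\sv\|_\HS^2=a_\sv,\qquad
 \sum_{k\ \mathrm{accepted}}j_kj_k^*\preceq(1+T_\sv)I .
\]
\end{lemma}
\begin{proof}
The splitting follows by induction on the steps, and the formula for $\|E_p\|_\HS$ is immediate.

When $w_i$ is discarded, it lies in the null space of the new approximation. Suppose $\tilde Uw=0$ at the start of a step. Then $w$, padded by a zero, lies in the null space of the matrix produced by lines 1--9. It is therefore orthogonal to all right singular vectors of that matrix, whether they are retained or discarded, and it remains in the null space after the step. Hence the vectors $w_i$ are orthonormal, and $\|E_\sv\|_\HS^2=\sum_i\hat\sigma_i^2$.

Finally, the orthogonal projection $VV^*$ is unchanged by a rejection, gains $j_kj_k^*$ at an acceptance, and loses $v_iv_i^*$ when a triple is discarded. Thus the sum of the $j_kj_k^*$ equals $VV^*+\sum_iv_iv_i^*$, which gives the last claim.
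\end{proof}

Next, we relate the accepted residuals to the data. Without the singular value truncation, their product is the volume spanned by the accepted columns. In general the retained space is not spanned by columns of $U$, and the rejected columns influence which directions are discarded. We handle this with an auxiliary operator to which only accepted columns are added.

\begin{lemma}\label{lem:det}
If $r\geq1$, then
\[
 \prod_{k\ \mathrm{accepted}}p_k^2\ \leq\ \binom{T_a}{r}\,\mu_r(U)^{2r}\prod_{i=1}^{T_\sv}\hat\sigma_i^2 .
\]
\end{lemma}
\begin{proof}
Let $C=\tilde U\tilde U^*$, and let $U_a$ be the matrix of columns accepted so far. For a nonnegative operator $S$, let $\det_+S$ be the product of its positive eigenvalues, with $\det_+0=1$. We construct a nonnegative operator $S$ with the same range as $C$ such that
\begin{equation}\label{eq:inv}
 S\preceq C,\qquad S\preceq U_aU_a^*,\qquad
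 {\det}_+S\geq\prod_{k\ \mathrm{accepted}}p_k^2\Big/\prod_i\hat\sigma_i^2 .
\end{equation}
Initially $S=C=0$. There are three operations to consider.

If $c$ is rejected, then $C$ increases by $(VV^*c)(VV^*c)^*$ and keeps its range. We leave $S$ unchanged.

If $c$ is accepted, then both $C$ and $U_aU_a^*$ increase by $cc^*$, and we add $cc^*$ to $S$. Let $S_0$ be the matrix of the old $S$ in the basis $V$. In the orthonormal basis $[\,V\ \ j\,]$, the new $S$ has the matrix
\[
 \begin{bmatrix}I&V^*c\\0&p\end{bmatrix}
 \begin{bmatrix}S_0&0\\0&1\end{bmatrix}
 \begin{bmatrix}I&V^*c\\0&p\end{bmatrix}^T .
\]
So the two ranges agree, and $\det_+S$ is multiplied by $p^2$.

If a triple $(\hat\sigma,v,w)$ is discarded, choose an orthonormal basis of the current range with $v$ as its last element. Since $v$ is an eigenvector of $C$, in this basis
\[
 C=\begin{bmatrix}C'&0\\0&\hat\sigma^2\end{bmatrix},\qquad
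 S=\begin{bmatrix}A&b\\b^T&\gamma\end{bmatrix},
\]
and $S\preceq C$ gives $A\preceq C'$ and $0<\gamma\leq\hat\sigma^2$. The new $C$ is $C'$. As the new $S$ we take the Schur complement $S'=A-bb^T/\gamma$, extended by zero. It is positive definite on the new range, and $S'\preceq A\preceq C'$. The old $S$ exceeds it by a nonnegative operator of rank one, so $S'\preceq U_aU_a^*$. Also, $\det_+S'=\det_+S/\gamma\geq\det_+S/\hat\sigma^2$.

This proves \eqref{eq:inv}. The final $S$ has rank $r$, so monotonicity of eigenvalues and \eqref{eq:CB}, applied to $U_a$, give
\[
 {\det}_+S\leq\prod_{i=1}^r\sigma_i(U_a)^2\leq\binom{T_a}{r}\mu_r(U)^{2r}.\qedhere
\]
\end{proof}

\subsection{Error Bounds for a Random Tolerance}\label{sec:random}

With a fixed tolerance, many small residuals may point in the same direction and all be rejected. A random tolerance makes this unlikely. Fix $\tau>0$, let $\xi_1,\xi_2,\ldots$ be independent and uniform on $(0,1)$, and at step $k$ use
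\begin{equation}\label{eq:rule}
 \tol=\tau\sqrt{\xi_k}.
\end{equation}

We use two standard results. The Golden--Thompson inequality states that $\tr\exp(X+Y)\leq\tr(\exp X\exp Y)$ for self-adjoint $X$ and $Y$ \cite[Section IX.3]{Bhatia}. Ville's inequality states that a nonnegative supermartingale with initial value $R$ ever reaches the level $t>0$ with probability at most $R/t$.

\begin{theorem}\label{thm:random}
Apply Algorithm~\ref{alg} with the rule \eqref{eq:rule} and any $\tol_\sv\geq0$. The column $c_k$ may depend on $\xi_1,\ldots,\xi_{k-1}$. Let $0<\delta<1$. With probability at least $1-\delta$, after every step we have
\begin{equation}\label{eq:general}
 \|U-\tilde U\|\leq
 \min\left\{\sqrt{a_p},\ \tau\sqrt{2\ln\frac{2^{T_\sv+4}(T_a+1)^2}{\delta}}\right\}+\sqrt{a_\sv},
\end{equation}
where $U$ consists of the columns processed so far. In particular, if $\tol_\sv=0$, then on the same event
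\begin{equation}\label{eq:main}
 \|U-\tilde U\|\leq\varepsilon:=\tau\sqrt{2\ln\frac{16(r+1)^2}{\delta}} .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:split}, it suffices to bound $\|E_p\|$ by the second term in the minimum. Put $j_k=h_k/p_k$ for all $k$, with $j_k=0$ if $p_k=0$. Given $\xi_1,\ldots,\xi_{k-1}$, the vector $h_k$ is determined, and $c_k$ is accepted with probability $q_k=\min\{1,p_k^2/\tau^2\}$. Define
\[
 X_k=\begin{cases}\tfrac12q_k\,j_kj_k^*,&\text{if $c_k$ is rejected,}\\
 -(\ln2)\,j_kj_k^*,&\text{if $c_k$ is accepted,}\end{cases}
 \qquad Y_k=X_1+\cdots+X_k .
\]
A rejection implies $p_k<\tau$, and then $q_kj_kj_k^*=h_kh_k^*/\tau^2$. Therefore, after step $k$,
\begin{equation}\label{eq:Y}
 Y_k=\frac{1}{2\tau^2}E_pE_p^*-(\ln2)\sum_{l\ \mathrm{accepted}}j_lj_l^* .
\end{equation}

We first show that $Z_k=\tr\exp(Y_k)-m$ is a supermartingale. For $0\leq q\leq1$ we have $1-q\leq(1-q/2)^2$ and $\e^{q/2}\leq(1-q/2)^{-1}$, so $(1-q)\e^{q/2}+q/2\leq1$. Hence
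\[
 \mathbb E[\exp(X_k)\mid\xi_1,\ldots,\xi_{k-1}]
 =I+\Big((1-q_k)\e^{q_k/2}+\frac{q_k}{2}-1\Big)j_kj_k^*\preceq I .
\]
The Golden--Thompson inequality now gives $\mathbb E[Z_k\mid\xi_1,\ldots,\xi_{k-1}]\leq Z_{k-1}$. Also, $Z_0=0$.

Next, \eqref{eq:Y} shows that $Y_k$ has at most $T_a$ negative eigenvalues. Since $Z_k$ is the sum of $\e^\lambda-1$ over the eigenvalues $\lambda$ of $Y_k$,
\begin{equation}\label{eq:Z}
 Z_k\geq-T_a,\qquad Z_k\geq\e^{\lambda_{\max}(Y_k)}-1-T_a .
\end{equation}
Fix $R\in\{1,2,4,\ldots\}$, and stop the process $Z_k+R$ when $T_a$ first equals $R$. By \eqref{eq:Z}, the stopped process is a nonnegative supermartingale with initial value $R$. It reaches $2R^2/\delta$ with probability at most $\delta/(2R)$. Summing over $R$, we find that with probability at least $1-\delta$ none of these processes reaches its level.

On this event, consider any step $k$, and let $R$ be the least power of two exceeding the current $T_a$. Then $T_a+1\leq R\leq2(T_a+1)$, and \eqref{eq:Z} gives
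\[
 \e^{\lambda_{\max}(Y_k)}\leq Z_k+R<2R^2/\delta\leq8(T_a+1)^2/\delta .
\]
On the other hand, \eqref{eq:Y} and Lemma~\ref{lem:split} give
\[
 \lambda_{\max}(Y_k)\geq\frac{\|E_p\|^2}{2\tau^2}-(1+T_\sv)\ln2 .
\]
These two inequalities prove \eqref{eq:general}. If $\tol_\sv=0$, then $T_\sv=a_\sv=0$ and $T_a=r$.
\end{proof}

The bound \eqref{eq:general} is computed from four scalars, and it never exceeds the sum of the individual truncation errors used in \cite{FS}. It does not require $s$ to be known in advance. It also applies when later snapshots are computed from the compressed history, as for equations with memory \cite{CZZ26}.

Next, we show that lowering the tolerance at random does not make the rank depend on $s$.

\begin{proposition}\label{prop:rank}
Let $U$ be a fixed matrix with singular values $\sigma_i$. Apply Algorithm~\ref{alg} with the rule \eqref{eq:rule} and $\tol_\sv=0$. Then for every $n\geq1$,
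\begin{equation}\label{eq:tail}
 \mathbb P(r\geq n)\leq\tau^{-2n}\sum_{i_1<\cdots<i_n}\sigma_{i_1}^2\cdots\sigma_{i_n}^2 .
\end{equation}
Consequently, with probability at least $1-\delta$,
\begin{equation}\label{eq:logdet}
 r\leq\sum_i\ln\big(1+\e\,\sigma_i^2/\tau^2\big)+\ln(1/\delta).
\end{equation}
\end{proposition}
\begin{proof}
Fix $J=\{k_1<\cdots<k_n\}$, and let $\rho_l$ be the distance from $c_{k_l}$ to the span of $c_{k_1},\ldots,c_{k_{l-1}}$. These numbers are not random, and $\prod_l\rho_l^2=\det(U_J^*U_J)$. If the first $n$ accepted columns are those in $J$, then $p_{k_l}=\rho_l$, and so $\xi_{k_l}\leq\rho_l^2/\tau^2$ for every $l$. This has probability at most $\tau^{-2n}\det(U_J^*U_J)$. Summing over $J$ and using \eqref{eq:CB} proves \eqref{eq:tail}. It follows that
\[
 \mathbb E\,\e^r\leq\sum_{n\geq0}\e^n\,\mathbb P(r\geq n)\leq\prod_i\big(1+\e\,\sigma_i^2/\tau^2\big),
\]
and Markov's inequality gives \eqref{eq:logdet}.
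\end{proof}

The rank never decreases when $\tol_\sv=0$, so this also bounds the storage used during the run. Combining the two results gives the following.

\begin{corollary}\label{cor:random}
Assume the setting of Proposition~\ref{prop:rank}, and let $\varepsilon$ be as in \eqref{eq:main}.
\begin{itemize}
\item[(a)] Suppose that, after the last step, the singular values of $\tilde U$ not exceeding $2\varepsilon$ are discarded. With probability at least $1-\delta$, the result has error at most $3\varepsilon$, and its rank is at most the number of singular values of $U$ exceeding $\varepsilon$.
\item[(b)] Suppose $\sigma_i(U)\leq Bi^{-\alpha}$ for all $i$, where $\alpha>1/2$. Let $C_\alpha=\int_0^\infty\ln(1+\e x^{-2\alpha})\,dx$, let $n\geq2\ln(1/\delta)$, and choose $\tau=B(2C_\alpha/n)^\alpha$. With probability at least $1-2\delta$,
\[
 r\leq n,\qquad
 \|U-\tilde U\|\leq(2C_\alpha)^\alpha\,Bn^{-\alpha}\sqrt{2\ln\big(16(n+1)^2/\delta\big)} .
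\]
\end{itemize}
\end{corollary}
\begin{proof}
On the event in Theorem~\ref{thm:random}, we have $|\sigma_i(U)-\sigma_i(\tilde U)|\leq\varepsilon$ for all $i$. The final truncation adds at most $2\varepsilon$ to the error, which proves (a). For (b), comparison with an integral bounds the sum in \eqref{eq:logdet} by $C_\alpha(B/\tau)^{1/\alpha}=n/2$. Now apply \eqref{eq:main}.
\end{proof}

For the data in (b), even the exact truncated SVD of rank $n$ can have error $B(n+1)^{-\alpha}$. So the rate is optimal apart from the logarithmic factor. The value $\varepsilon$ can also be inserted directly into the singular vector estimates of \cite[Section 3.2]{FS}.

\subsection{Error Bounds for Fixed Tolerances}\label{sec:fixed}

We now consider the deterministic algorithm with both truncations. Let $\tol$ be fixed, and set
\[
 \tol_\sv=\theta\,\tol,\qquad 0<\theta<1,\qquad K=\sqrt{\frac{\e}{1-\theta}} .
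\]
Each discarded singular value is then smaller, by a fixed factor, than every accepted residual. In Lemma~\ref{lem:det}, this gives a gain that is exponential in $T_\sv$, while the binomial coefficient is only polynomial in $T_\sv$.

\begin{theorem}\label{thm:fixed}
Apply Algorithm~\ref{alg} with these tolerances to any $U=[\,c_1\ \cdots\ c_s\,]$, and suppose the output rank is $r\geq1$. Then
\begin{equation}\label{eq:tolmu}
 \tol\leq K\mu_r(U),\qquad
 T_\sv\leq\frac{2r}{\ln(1/\theta)}\,\ln\frac{K\mu_r(U)}{\tol}.
\end{equation}
The total error satisfies
\begin{equation}\label{eq:fixed}
 \|U-\tilde U\|\leq\|U-\tilde U\|_\HS\leq\sqrt{2s}\,\tol\leq K\sqrt{2s}\,\mu_r(U),
\end{equation}
and every column $\tilde c_k$ of $\tilde U$ satisfies
\begin{equation}\label{eq:column}
 \|c_k-\tilde c_k\|_M\leq\big(1+\theta\sqrt{T_\sv}\big)\,\tol .
\end{equation}
\end{theorem}
\begin{proof}
Let $x=T_\sv/r$, so that $T_a=r(1+x)$ and $\binom{T_a}{r}\leq(\e(1+x))^r$. In Lemma~\ref{lem:det}, each accepted $p_k$ is at least $\tol$ and each $\hat\sigma_i$ is at most $\theta\,\tol$. Taking $r$th roots gives
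\[
 \theta^{-2x}\,\tol^2\leq\e(1+x)\,\mu_r(U)^2 .
\]
Since $\theta^{-x}\geq1+x\ln(1/\theta)\geq(1-\theta)(1+x)$, we obtain
\[
 \theta^{-x}\,\tol^2\leq K^2\mu_r(U)^2 .
\]
This implies both parts of \eqref{eq:tolmu}. By Lemma~\ref{lem:split} and $T_p+T_\sv\leq s$,
\[
 \|U-\tilde U\|_\HS\leq\big(\sqrt{T_p}+\theta\sqrt{T_\sv}\big)\tol\leq\sqrt{2s}\,\tol ,
\]
which proves \eqref{eq:fixed}. Finally, each column of $E_p$ has norm less than $\tol$, and each column of $E_\sv$ has norm at most $\sqrt{a_\sv}\leq\theta\sqrt{T_\sv}\,\tol$.
\end{proof}

The bound $\sqrt{2s}\,\tol$ has the order found in \cite{Zhang}. What is new in \eqref{eq:fixed} is the last inequality. For PDE data the columns carry a factor $\sqrt{\Delta t}$, and so does $\mu_r(U)$, which cancels the factor $\sqrt s$. To obtain explicit rates, we estimate $\mu_r$ by the widths, in the spirit of \cite{DPW13}.

\begin{lemma}\label{lem:width}
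For $1\leq r\leq s$,
\[
 \mu_r(U)\leq\sqrt{2\e}\,\Big(\prod_{i=1}^rd_{\lfloor i/2\rfloor}(U)\Big)^{1/r},
 \qquad
 \mu_r(U)\leq\sqrt r\,\Big(\prod_{i=0}^{r-1}d_i(U)\Big)^{1/r}.
\]
\end{lemma}
\begin{proof}
Let $|J|=r$. Projecting the columns of $U_J$ onto an optimal $n$-dimensional subspace shows that $\sum_{i>n}\sigma_i(U_J)^2\leq r\,d_n(U)^2$. Hence $\sigma_i(U_J)^2\leq r\,d_n(U)^2/(i-n)$ for $n<i$. For the first bound, take $n=\lfloor i/2\rfloor$, multiply over $i$, and use $r!\geq(r/\e)^r$. For the second, take $n=i-1$.
\end{proof}

\begin{corollary}\label{cor:fixed}
Let $c_k=\sqrt{\Delta t}\,u_k$ with $s\,\Delta t=t_f$, and write $\tilde c_k=\sqrt{\Delta t}\,\tilde u_k$. Choose $\tol=\kappa\sqrt{\Delta t}$ and $\tol_\sv=\theta\,\tol$, where $\kappa>0$ and $0<\theta<1$, and suppose $r\geq1$. Let $d_n$ be the widths of the snapshots $u_1,\ldots,u_s$, and put
\[
 \mathcal E=\Big(\Delta t\sum_k\|u_k-\tilde u_k\|_M^2\Big)^{1/2}=\|U-\tilde U\|_\HS .
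\]
\begin{itemize}
\item[(a)] If $d_n\leq B(n+1)^{-\alpha}$ for all $n\geq0$, where $\alpha>0$, then
\begin{gather*} r\leq r_*:=2\e\big(\sqrt{2\e}\,KB/\kappa\big)^{1/\alpha},\qquad
 \mathcal E\leq\sqrt{2t_f}\,\kappa\leq2\sqrt{\e\,t_f}\,KB\,(2\e/r)^{\alpha},\\
 \max_k\|u_k-\tilde u_k\|_M\leq\kappa\Big(1+\theta\sqrt{\alpha r_*/\ln(1/\theta)}\Big).
\end{gather*}
\item[(b)] If $d_n\leq B\e^{-an}$ for all $n\geq0$, where $a>0$, then $\mathcal E\leq\sqrt{2t_fr}\,KB\,\e^{-a(r-1)/2}$.
\end{itemize}
\end{corollary}
\begin{proof}
In case (a), $d_{\lfloor i/2\rfloor}\leq B(2/i)^\alpha$, so Lemma~\ref{lem:width} gives $\mu_r(U)\leq\sqrt{2\e\,\Delta t}\,B(2\e/r)^\alpha$. Equivalently, $K\mu_r(U)/\tol\leq(r_*/r)^\alpha$. Now \eqref{eq:tolmu} gives $r\leq r_*$ and
\[
 T_\sv\leq\frac{2\alpha\,r\ln(r_*/r)}{\ln(1/\theta)}\leq\frac{\alpha r_*}{\ln(1/\theta)} .
\]
The error bounds follow from \eqref{eq:fixed} and \eqref{eq:column}. Part (b) follows from \eqref{eq:fixed} and the second bound in Lemma~\ref{lem:width}.
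\end{proof}

None of these bounds involves $s$, $\Delta t$, or $m$. The rate for $\mathcal E$ in (a) cannot be improved by any method. To see this, let $s=2r$ and let the $u_k$ be orthogonal with $\|u_k\|_M=Bk^{-\alpha}$. Then the hypothesis holds, and every approximation of rank $r$ has $\mathcal E\geq\sqrt{t_f/2}\,B(2r)^{-\alpha}$.

\section{Examples}\label{sec:examples}

We give three exact constructions, all with $M=I$. They concern the logarithm in \eqref{eq:main}, the need for randomness in Corollary~\ref{cor:random}, and the condition $\theta<1$ in Theorem~\ref{thm:fixed}.

\medskip\noindent\textbf{Example 1: the logarithmic factor.}
Take $n\geq2$ orthogonal vectors of norm $\tau/\sqrt2$, and repeat each one $L=\lceil\frac12\log_2n\rceil$ times. Use \eqref{eq:rule} with $\tol_\sv=0$. For each vector, all copies are rejected with probability $2^{-L}\geq1/(2\sqrt n)$, and these events are independent. Thus $r\leq n$ and, with probability at least $1-\exp(-\sqrt n/2)$,
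\[
 \|U-\tilde U\|\geq\tau\sqrt{L/2}\geq\tfrac12\tau\sqrt{\log_2n}.
\]
So the dependence of \eqref{eq:main} on the rank has the correct order for this rule.

\medskip\noindent\textbf{Example 2: deterministic tolerances.}
Suppose either that both tolerances are fixed, or that $\tol_\sv=0$ and $\tol$ is any deterministic function of the past and present values of $V^*c$ and $p$. Let $\alpha>0$, $n\geq1$, and $L=\lceil(n+1)^{2\alpha}\rceil$, and let $y,z_1,\ldots,z_n$ be orthonormal.

We supply columns of norm $L^{-1/2}$ that are orthogonal to the current basis. Whether such a column is retained does not depend on its direction, and a retained column is never discarded later. If the next column would be retained, we give it the direction of an unused $z_i$. Otherwise we give it the direction $y$. We stop when $n$ columns have been retained or $L$ columns have been lost.

The resulting matrix has rank at most $n+1$, with $\sigma_1(U)\leq1$ and $\sigma_i(U)\leq L^{-1/2}$ for $i\geq2$. Hence $\sigma_i(U)\leq i^{-\alpha}$ for all $i$. However, either $r=n$ or $\|U-\tilde U\|=1$. So none of these rules can guarantee both a bounded rank and an error below $1$ on the class in Corollary~\ref{cor:random}(b) with $B=1$.

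\medskip\noindent\textbf{Example 3: the ratio of the tolerances.}
When $\theta\geq1$, the singular value truncation can rotate the basis arbitrarily far from the data. The following result is proved in the appendix.

\begin{theorem}\label{thm:sharp}
There are absolute constants $\theta_0<1$ and $C_0$ with the following property. Fix $\tol>0$ and $\tol_\sv=\theta\,\tol$, and put $\Lambda=\max\{1,\theta\}$. Suppose that either
\begin{itemize}
\item[(a)] $\theta\geq1$ and $\eta>0$ is arbitrary, or
\item[(b)] $\theta_0\leq\theta<1$ and $\eta=C_0\sqrt{1-\theta}$.
\end{itemize}
Then for every $r\geq1$ there are a matrix $U\in\R^{(r+2)\times s}$ and a two-dimensional subspace $X$ such that every column of $U$ has norm at most $2\Lambda\,\tol$ and lies within $\eta\,\tol$ of $X$, while the output $\tilde U$ of Algorithm~\ref{alg} has rank $r$, has range orthogonal to $X$, and satisfies
\[
 \|U-\tilde U\|\geq\tfrac12\sqrt s\,\tol .
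\]
\end{theorem}

For these data, $d_n(U)\leq\eta\,\tol$ for $n\geq2$ and $d_n(U)=0$ for $n\geq r+2$. Fix $\theta$, $\eta$, and $\alpha>0$, and take $r$ large. Then Lemma~\ref{lem:width} gives $\mu_r(U)\leq3\eta\,\tol$. Also, $d_n(U)\leq B(n+1)^{-\alpha}$ for all $n\geq 0$, with $B=\eta\,\tol\,(r+2)^\alpha$. Therefore
\[
 \|U-\tilde U\|\geq\frac{\sqrt s\,\mu_r(U)}{6\eta},\qquad
 \|U-\tilde U\|\geq\frac{\sqrt s\,B\,(r+2)^{-\alpha}}{2\eta}.
\]
By case (b), the order $(1-\theta)^{-1/2}$ of the constant in \eqref{eq:fixed}, and in the rate for $\mathcal E$ in Corollary~\ref{cor:fixed}(a), is sharp. By case (a), these bounds hold with no finite constant when $\theta\geq1$.

Equal tolerances were recommended in \cite{FS} on the basis of \eqref{eq:FS} and numerical tests. Our data form a worst case and do not contradict those tests. They do show that a choice such as $\tol_\sv=\tol/2$ carries a guarantee that equal tolerances lack.

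\section{Conclusion}\label{sec:conclusion}

We studied how the tolerances of the incremental POD algorithm affect its error and rank. With a random residual tolerance and a postponed singular value truncation, the factor $s$ in \cite{FS} and the factor $\sqrt s$ in \cite{Zhang} are replaced, with high probability, by the square root of the logarithm of the rank. For fixed data, the rank is in turn controlled by the singular values. With fixed tolerances and both truncations, the algorithm attains the algebraic rates of the Kolmogorov widths, uniformly over all data and all uniform time steps, exactly when $\tol_\sv<\tol$.

Some questions remain. Theorem~\ref{thm:random} allows the singular value truncation during the run, but we have proved the rank estimate for the random tolerance only when $\tol_\sv=0$. We have also not analyzed rounding errors or carried out numerical experiments.

\section{Appendix}

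We prove Theorem~\ref{thm:sharp}. By scaling, we take $\tol=1$. Implied constants below depend only on $\Lambda$, so they are absolute when $\theta\leq1$. The first step is to turn one retained direction through a prescribed small angle.

\begin{lemma}\label{lem:turn}
There is $a_0=a_0(\Lambda)>0$ with the following property. Let $v,j$ be orthonormal, let $4\Lambda^2\leq\lambda\leq5\Lambda^2$, and let $0<a\leq a_0$. Then there is $x\in(0,5\Lambda^2a]$ such that, for $c=xv+j$, the positive eigenvalues of $\lambda vv^T+cc^T$ are $\lambda'$ and $\lambda/\lambda'$, where
\[
 4a^2\leq\lambda'-\lambda\leq50\Lambda^4a^2,
\]
and $(\cos a)v+(\sin a)j$ is an eigenvector for $\lambda'$.
\end{lemma}
\begin{proof}
In the basis $v,j$, the operator has the matrix
\[
 \begin{bmatrix}\lambda+x^2&x\\x&1\end{bmatrix},
\]
with determinant $\lambda$. The vector $(\cos a,\sin a)^T$ is an eigenvector with eigenvalue $\lambda'$ exactly when
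\[
 \lambda'=\lambda+x^2+x\tan a=1+x\cot a .
\]
This requires $x^2-2x\cot2a+\lambda-1=0$, and we choose the root
\[
 x=\frac{\lambda-1}{\cot2a+\sqrt{\cot^22a-\lambda+1}} .
\]
As $a\to0$, we have $x/a\to\lambda-1\in[3,5\Lambda^2-1]$ uniformly in $\lambda$. So for small $a$, $\tan a\leq2a\leq x\leq5\Lambda^2a$. Since $x^2\leq\lambda'-\lambda\leq2x^2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $f,y,z_1,\ldots,z_r$ be an orthonormal basis of $\R^{r+2}$, and let $X=\operatorname{span}\{f,y\}$. In case (a), let $L$ be a large integer. In case (b), let $L=\lfloor1/(1000(1-\theta))\rfloor$, which is as large as needed when $\theta_0$ is close to $1$. Put $\beta=1/(20\Lambda\sqrt L)$.

The data consist of $r$ rounds. We show by induction that, before round $i$, the operator $C=\tilde U\tilde U^T$ has range $\operatorname{span}\{z_1,\ldots,z_{i-1}\}$ and its positive eigenvalues are at least $4\Lambda^2$. All columns of round $i$ lie in $\operatorname{span}\{f,y,z_i\}$. Thus the earlier eigenpairs do not change, and they are never discarded because $4\Lambda^2>\theta^2$.

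Round $i$ begins with the column $2\Lambda f$. It is accepted and retained, and it adds the eigenvector $f$ with eigenvalue $\lambda=4\Lambda^2$. We then move this eigenvector from $f$ to $z_i$ along the zigzag path
\begin{align*}
 g_{2l}&=\cos\Big(\frac{l\pi}{2L}\Big)f+\sin\Big(\frac{l\pi}{2L}\Big)z_i,&&0\leq l\leq L,\\
 g_{2l+1}&=(\cos\beta)\,g_{2l}+(\sin\beta)\,y,&&0\leq l<L .
\end{align*}
Write $g_{t+1}=(\cos a_t)g_t+(\sin a_t)j_t$, where $j_t$ is a unit vector orthogonal to $g_t$ and $a_t>0$ is the angle between $g_t$ and $g_{t+1}$. For even $t$, we have $a_t=\beta$ and $j_t=y$. For odd $t$, we have $\cos a_t=\cos\beta\,\cos(\pi/(2L))$, so $\beta\leq a_t\leq\beta+\pi/(2L)\leq2\beta$ for large $L$. Also for odd $t$,
\[
 (\sin a_t)j_t=g_{t+1}-(\cos a_t)g_t=-\beta y+O(1/L),
\]
and hence $j_t=-y+O(L^{-1/2})$.

For $t=0,\ldots,2L-1$, we supply the column $c=xg_t+j_t$ given by Lemma~\ref{lem:turn} for the angle $a_t$ and the current $\lambda$. Its residual has norm $1$, so it is accepted. Each such step increases $\lambda$ by at most $200\Lambda^4\beta^2=\Lambda^2/(2L)$. Thus $\lambda$ stays in $[4\Lambda^2,5\Lambda^2]$, and the lemma applies throughout the round.

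The second eigenvalue $\lambda/\lambda'$ is discarded at every step. In case (a), this holds because $\lambda/\lambda'<1\leq\theta^2$. In case (b), we have $\Lambda=1$ and
\[
 1-\frac{\lambda}{\lambda'}\geq\frac{4\beta^2}{5}=\frac1{500L}\geq2(1-\theta)\geq1-\theta^2 .
\]
The retained eigenvector therefore follows the path and ends at $g_{2L}=z_i$. This completes the induction.

After $r$ rounds, $s=r(2L+1)$ and the range of $\tilde U$ is $\operatorname{span}\{z_1,\ldots,z_r\}=X^\perp$. Each column of $U$ is either $2\Lambda f$ or of the form $\pm y+O(L^{-1/2})$. This gives the norm bound for large $L$. It also gives the distance bound, by taking $L$ large in case (a) and by the choice of $C_0$ in case (b). Finally, $\tilde U^Ty=0$, so for large $L$,
\[
 \|U-\tilde U\|\geq\|U^Ty\|\geq\big(1-O(L^{-1/2})\big)\sqrt{2Lr}\geq\tfrac12\sqrt s .\qedhere
\]
\end{proof}

In case (a), the construction does not rely on the equality $p=\tol$. Each discarded singular value is strictly less than $1$, so multiplying $U$ by a factor slightly larger than $1$ makes every test in the algorithm strict without changing its outcome.

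\end{document}
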